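\documentclass[a4paper,12pt]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\def\E{{\mathbb E}}
\def\C{{\mathbb C}}
\def\R{{\mathbb R}}
\def\Var{{\rm Var}}
\def\tr{{\rm tr}}

\title[Weighted random matrices and higher order concentration]
{Weighted random matrices and higher order concentration: two short proofs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass{60B20, 60E15}
\keywords{Semicircle law, variance profile, logarithmic Sobolev inequality,
higher order concentration}

\begin{document}

\begin{abstract}
We give short proofs of two theorems of G\"otze and Sambale. The first is a rate
in the semicircle law for symmetric matrices whose standardized i.i.d.\ entries
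have three moments and are weighted by means of a Haar orthogonal matrix. An
elementary argument bounds the error in the expected Stieltjes transform, for
$0<|\Im z|\le1$, for each fixed doubly stochastic variance profile. Averaging
gives their estimate without its logarithmic factor. No Gaussian comparison and
no concentration inequality on the orthogonal group is used. The second theorem
is higher order concentration under an $\mathrm{LS}_q$-inequality, $1<q\le2$.
Here the recursion over moments is replaced by a single application of Herbst's
bound.
\end{abstract}

\maketitle

\section{Introduction}

\subsection{Two applications of log-Sobolev inequalities}
By Wigner's theorem, the spectrum of a large symmetric matrix with i.i.d.\
centered entries of variance $1/n$ follows the semicircle law. Under a Lindeberg
condition the same is true for unequal variances which add up to one in each row,
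cf.\ \cite{GNT15}. G\"otze and Sambale \cite{GS24} generate such variances from a
random element of $\mathrm{SO}(n)$. For entries with third absolute moment $m_3$,
their main theorem on this model \cite[Th.\ 2.3]{GS24} compares the expected
Stieltjes transform with that of the semicircle law:
\begin{equation}\label{GS}
|\E s_\Theta(z)-s(z)|\le c\,\frac{m_3\log n}{|\Im z|^4\sqrt n},
\qquad n\ge4,\quad 0<|\Im z|\le1.
\end{equation}
The notation is explained in Section \ref{sec:RM}. Their proof interpolates to
Gaussian entries and then reduces the problem to a scalar quadratic equation. The
reduction takes the Gaussian Poincar\'e inequality, the Poincar\'e inequality on
$\mathrm{SO}(n)$ (obtained from its log-Sobolev inequality), and a tail bound for
the largest weight.

The principal general result of the same paper, \cite[Th.\ 3.2]{GS24}, concerns
functions with a bounded derivative of order $d$ under a measure satisfying an
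$\mathrm{LS}_q$-inequality. As in \cite{AW15,BGS19}, it is proved by iterating a
moment inequality of Aida--Stroock type \cite{AS94,Bob10} and converting moments
into tails. The streamlined account in \cite{Sam25} keeps these steps.

\subsection{Simplifications and overview}
We reprove both theorems in full. The two arguments are independent of each
other.
\begin{itemize}
\item In Section \ref{sec:RM} \emph{A semicircle law for weighted random
matrices}, the weights are frozen. The expected diagonal of the resolvent almost
solves a system of quadratic equations, and looking at one extremal coordinate
shows that this system is stable. The tools are Taylor's formula and the
Efron--Stein inequality, and the Haar measure enters only through three moments
of a point on the sphere. This yields \eqref{GS} without the factor $\log n$.
\item In Section \ref{sec:HO} \emph{Higher order concentration from first order
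concentration}, we note that a weighted sum of the norms of the derivatives of a
function has a logarithm with bounded gradient. Herbst's bound for this logarithm
and a Poincar\'e inequality give \cite[Th.\ 3.2]{GS24}, with constants at least
as good as those stated there.
\end{itemize}
The appendix contains Herbst's argument and the comparison of the constants. The
remaining results of \cite{GS24} are not treated, and no result of that paper is
used in our proofs.

\textbf{General convention.} We write $z=x+\mathrm{i}v$ with $x,v\in\R$. The
exponents $p\in[2,\infty)$ and $q\in(1,2]$ always satisfy $1/p+1/q=1$.

\section{A semicircle law for weighted random matrices}\label{sec:RM}

\subsection{Setting and results}
Let $X$ be a real symmetric $n\times n$ matrix whose entries $X_{ij}$, $i\le j$,
are i.i.d.\ with mean $0$, variance $1$ and $m_3:=\E|X_{11}|^3<\infty$. Note that
$m_3\ge1$. A \emph{weight matrix} is a real symmetric matrix $\Theta$ such that
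all rows of $S:=(\Theta_{ij}^2)_{ij}$ sum to one. Put
\[
H:=(\Theta_{ij}X_{ij})_{ij},\qquad R:=(H-zI)^{-1},\qquad
s_\Theta(z):=\frac1n\tr R.
\]
The Stieltjes transform $s=s(z)$ of the semicircle law is the root of
$1+s(z+s)=0$ whose imaginary part has the sign of $v$. We measure the size of the
weights by
\[
\rho:=\max_i\Big(\sum_{j}\Theta_{ij}^4\Big)^{1/2}\le\max_{ij}|\Theta_{ij}|.
\]

\begin{theorem}\label{thm:RM}
Let $0<|v|\le1$.
\begin{enumerate}
\item For every deterministic weight matrix $\Theta$,
\[
\max_i|\E R_{ii}-s(z)|\le112\,\frac{m_3\rho}{|v|^4}.
\]
\item Let $n\ge2$, let $O$ be Haar distributed on $\mathrm{SO}(n)$ and
independent of $X$, and let $\Theta_{ij}:=((O_{ij}^2+O_{ji}^2)/2)^{1/2}$. Then
\[
|\E s_\Theta(z)-s(z)|\le448\,\frac{m_3}{|v|^4\sqrt n}.
\]
\end{enumerate}
\end{theorem}

The weights in (2) are those of \cite{GS24}, so (2) implies \eqref{GS}. The point
of (1) is its short proof, as fixed profiles have been studied before. If all
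moments are finite, much finer local laws are known \cite{EKYY13}. Under three
moments, a related estimate for Hermitizations of non-symmetric matrices is
obtained in \cite[Prop.\ 3.4]{Han24} by comparison with a free model.

\subsection{Tools for the proof}
In this subsection $\Theta$ is deterministic and $0<v\le1$.

\subsubsection{An approximate equation}
We use approximate integration by parts, a standard method for resolvents since
\cite{KKP96}. We also need the Efron--Stein inequality \cite[Th.\ 3.1]{BLM13}: if
$T$ is a bounded function of finitely many independent variables, and $T^{(m)}$
results from replacing the $m$-th of them by an independent copy, then
$\E|T-\E T|^2\le\frac12\sum_m\E|T-T^{(m)}|^2$. For complex $T$ one adds the
inequalities for the real and imaginary parts.

\begin{lemma}\label{lem:eq}
The vector $g:=(\E R_{ii})_i$ satisfies
\[
|1+g_i(z+(Sg)_i)|\le\frac{8m_3\rho}{v^3},\qquad i=1,\ldots,n.
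\]
\end{lemma}

\begin{proof}
Let $A_{kl}$ be the matrix with ones at $(k,l)$ and $(l,k)$ and zeros elsewhere.
In operator norm, $\|A_{kl}\|=1$ and $\|R\|\le1/v$. Fix $i$ and put
\[
D:=\mathrm{diag}(S_{i1},\ldots,S_{in}),\qquad T:=\tr(DR),
\]
so that $\E T=(Sg)_i$ and $\|D\|_{\mathrm{HS}}\le\rho$.

Regard $R_{ji}$ as a function $\varphi$ of $h=H_{ij}=H_{ji}$, the other entries
being fixed. Then
\[
\varphi'=-(RA_{ij}R)_{ji}=-R_{ii}R_{jj}-\mathbf{1}_{\{i\ne j\}}R_{ij}^2,
\qquad|\varphi''|=2|(RA_{ij}RA_{ij}R)_{ji}|\le\frac2{v^3}.
\]
Expanding $\varphi$ and $\varphi'$ at $0$ and using $\E h=0$, $\E h^2=S_{ij}$, we
find
\[
|\E h\varphi(h)-S_{ij}\E\varphi'(h)|
\le\frac2{v^3}\Big(\frac12\E|h|^3+\E h^2\,\E|h|\Big)
\le\frac{3m_3|\Theta_{ij}|^3}{v^3}.
\]
Insert this into the expectation of the identity $1+zR_{ii}=\sum_jH_{ij}R_{ji}$.
Since $\sum_j|\Theta_{ij}|^3\le\rho$ by Cauchy--Schwarz and
$\sum_jS_{ij}|R_{ij}|^2\le\rho\sum_j|R_{ij}|^2\le\rho/v^2$, we get
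\begin{equation}\label{stein}
|1+zg_i+\E(R_{ii}T)|\le\frac{4m_3\rho}{v^3}.
\end{equation}

To replace $T$ by its mean we bound its variance. Let $R'$ and $T'$ result from
replacing one entry $h=H_{kl}=H_{lk}$ by an independent copy $h'$. Put
$\xi_k:=|DRe_k|_2$, where $e_k$ is the $k$-th unit vector. As
$R-R'=(h'-h)RA_{kl}R'$,
\[
|T-T'|=|h-h'|\,|\tr(A_{kl}R'DR)|\le|h-h'|\,\frac{\xi_k+\xi_l}{v}.
\]
Because $h$ and $h'$ are exchangeable and $h'$ is independent of $H$,
\[
\frac12\E|T-T'|^2\le\E\big(|T-T'|^2\mathbf{1}_{\{|h|\le|h'|\}}\big)
\le\frac{8S_{kl}}{v^2}\,\E(\xi_k^2+\xi_l^2).
\]
Summing over all $k,l$, the Efron--Stein inequality gives
\[
\E|T-\E T|^2\le\frac{16}{v^2}\,\E\|DR\|_{\mathrm{HS}}^2\le\frac{16\rho^2}{v^4}.
\]
Hence $|\E(R_{ii}T)-g_i\E T|\le v^{-1}\E|T-\E T|\le4\rho/v^3$, and the lemma
follows from \eqref{stein}.
\end{proof}

\subsubsection{Stability by a maximum principle}
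The next lemma is deterministic. Behind it is the known fact that
$g\mapsto-1/(z+Sg)$ contracts hyperbolic distances, cf.\ \cite{HRS07,AEK19}. The
quantity $|w-s|^2/\Im w$ was used in a similar way on trees in \cite{FHS07}.
Adding $v/2$ to its denominator lets us treat approximate solutions directly,
with no continuity argument in $z$ and no spectral information on $S$.

\begin{lemma}\label{lem:stab}
Let $g\in\C^n$ satisfy $\Im g_j\ge0$ and $|1+g_j(z+(Sg)_j)|\le\delta\le v/4$ for
all $j$. Then $\max_j|g_j-s|\le6\delta/v$.
\end{lemma}

\begin{proof}
Put
\[
\delta_j:=1+g_j(z+(Sg)_j),\quad u_j:=g_j-s,\quad
y_j:=\Im g_j+\frac v2,\quad b:=\Im s+\frac v2.
\]
Taking imaginary parts in $-1/s=z+s$ gives $\Im s=|s|^2(v+\Im s)$. Thus $|s|<1$,
$b\le3/2$, and
\begin{equation}\label{gap}
2(1-|s|)b\ge(1-|s|^2)b=(1+|s|^2)\frac v2\ge|s|v.
\end{equation}
In the same way,
\[
|g_j|^2(v+\Im(Sg)_j)-\Im g_j=\Im(\delta_j\bar g_j)\le v|g_j|
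\le\frac v2(1+|g_j|^2).
\]
As the rows of $S$ sum to one, this is the first of the relations
\begin{equation}\label{two}
|g_j|^2(Sy)_j\le y_j,\qquad u_j=sg_j(Su)_j-s\delta_j.
\end{equation}
The second follows on substituting $z=-s-1/s$ into $\delta_j$.

Let $M:=\max_j|u_j|^2/y_j$ be attained at $i$. By Jensen's inequality and the
first relation,
\[
|g_i(Su)_i|^2\le|g_i|^2\sum_jS_{ij}|u_j|^2\le M|g_i|^2(Sy)_i\le My_i=|u_i|^2.
\]
The second relation now gives $(1-|s|)|u_i|\le|s|\delta$. By \eqref{gap}, we get
$|u_i|\le\tau b$ with $\tau:=2\delta/v\le1/2$. Therefore $y_i\ge b-|u_i|\ge b/2$
and $M\le2\tau^2b$. For an arbitrary $j$ it follows that
\[
|u_j|^2\le My_j\le2\tau^2b\,(b+|u_j|).
\]
Since $2\tau^2\le1/2$, this forces $|u_j|\le b$, and then
$|u_j|\le2\tau b\le6\delta/v$.
\end{proof}

\subsection{Proof of the theorem}

\begin{proof}[Proof of Theorem \ref{thm:RM}]
By conjugation we may assume $v>0$. For (1), let $g_i(z):=\E R_{ii}$ and
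$v_0:=(32m_3\rho)^{1/4}$. If $v_0\le v\le1$, then $\delta:=8m_3\rho/v^3\le v/4$,
and the two lemmas yield
\begin{equation}\label{large}
|g_i(z)-s(z)|\le\tfrac32(v_0/v)^4.
\end{equation}
For $v<v_0$ we use a familiar monotonicity property, cf.\ \cite{CMS15}. Being the
Stieltjes transform of a probability measure, $g_i$ satisfies
$|g_i'|\le\Im g_i/v\le|g_i|/v$, so $v|g_i(x+\mathrm{i}v)|$ is nondecreasing in
$v$. Moreover $|g_i(x+\mathrm{i}v_0)|\le5/2$, by \eqref{large} if $v_0\le1$ and
by the trivial bound $1/v_0$ otherwise. Hence
\[
|g_i(z)-s(z)|\le\tfrac52(v_0/v)+1\le\tfrac72(v_0/v)^4=112\,m_3\rho/v^4.
\]

For (2), apply (1) conditionally on $O$ and average over $i$. It remains to show
that $\E\rho^2\le16/n$. Put $Q_i:=\sum_jO_{ij}^4$. Each row of $O$ is distributed
as $G/|G|_2$ for a standard Gaussian vector $G$, and $G/|G|_2$ is independent of
$|G|_2$. With $N:=\E|G|_2^8=n(n+2)(n+4)(n+6)$, this gives
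\[
\E O_{11}^4=\frac3{n(n+2)},\qquad\E O_{11}^8=\frac{105}N,\qquad
\E O_{11}^4O_{12}^4=\frac9N\le(\E O_{11}^4)^2.
\]
Thus $\E Q_i\le3/n$ and $\Var(Q_i)\le105/n^3$. Since
$\Theta_{ij}^4\le(O_{ij}^4+O_{ji}^4)/2$ and $O^T$ has the same law as $O$,
\[
\E\rho^2\le\E\max_iQ_i\le\E Q_1+(n\Var(Q_1))^{1/2}
\le\frac{3+\sqrt{105}}n\le\frac{16}n.\qedhere
\]
\end{proof}

\section{Higher order concentration from first order concentration}\label{sec:HO}

For a locally Lipschitz function $g$ on $\R^n$, write
\[
|\nabla g(x)|_q:=\limsup_{y\to x}\frac{|g(y)-g(x)|}{|y-x|_p}.
\]
At points of differentiability this is the $\ell_q^n$-norm of the gradient. In
this section $\mu$ is a probability measure on $\R^n$ which satisfies, for some
$\sigma>0$ and all such $g$, the $\mathrm{LS}_q$-inequality
\begin{equation}\label{LSq}
\mathrm{Ent}_\mu(|g|^q)\le\sigma^q\int|\nabla g|_q^q\,d\mu.
\end{equation}
Here $\mathrm{Ent}_\mu(w):=\int w\log w\,d\mu-\int w\,d\mu\,\log\int w\,d\mu$. We
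abbreviate
\[
\beta:=(p-1)\sigma\ge\sigma,\qquad\kappa:=(4/\log2)^{1/q}>12/5,\qquad
L:=e\kappa\beta.
\]

Two classical first order consequences of \eqref{LSq} will be used, both for
integrable, locally Lipschitz $g$. One is the Poincar\'e inequality
\cite[Th.\ 2.1]{BZ05}
\begin{equation}\label{poincare}
\Big\|g-\int g\,d\mu\Big\|_{L^q(\mu)}
\le\kappa\sigma\,\big\||\nabla g|_q\big\|_{L^q(\mu)}.
\end{equation}
The other is Herbst's bound (see Appendix \ref{app:herbst}): if
$|\nabla g|_q\le1$ holds $\mu$-a.e., then
\begin{equation}\label{herbst}
\mu\Big(g\ge\int g\,d\mu+t\Big)\le\exp\{-(t/\beta)^p\},\qquad t\ge0.
\end{equation}

Given $f\in\mathcal C^d(\R^n)$, $d\ge1$, let $F_0:=|f|$ and, for $1\le k\le d$,
\[
F_k(x):=|f^{(k)}(x)|_{\mathrm{op}(q)}
:=\sup\{f^{(k)}(x)[w_1,\ldots,w_k]\colon|w_1|_p=\ldots=|w_k|_p=1\}.
\]

\begin{theorem}\label{thm:HO}
Assume \eqref{LSq}, and let $f\in\mathcal C^d(\R^n)$ have $\mu$-mean zero. Let
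$a_1,\ldots,a_d>0$ satisfy $\|F_k\|_{L^q(\mu)}\le a_k$ for $1\le k<d$ and
$\|F_d\|_{L^\infty(\mu)}\le a_d$.
\begin{enumerate}
\item If $a_k=\sigma^{d-k}$ for $1\le k\le d$, then
\[
\int\exp\Big\{\frac{|f|^{p/d}}{2L^p}\Big\}\,d\mu\le2.
\]
\item For all $t\ge0$,
\[
\mu(|f|\ge t)\le2\exp\Big\{-\frac{\log2}{(\min(d,2)L)^p}
\min_{1\le k\le d}\Big(\frac t{a_k}\Big)^{p/k}\Big\}.
\]
\end{enumerate}
\end{theorem}

This contains \cite[Th.\ 3.2]{GS24}: in (2) one lets the $a_k$ decrease to the
respective norms, and the constants are compared in Appendix \ref{app:const}. The
passage from order one to order $d$ takes place in the following proposition. The
theorem then follows by choosing $\ell$.

\begin{proposition}\label{prop:key}
Assume \eqref{LSq}. Let $f\in\mathcal C^d(\R^n)$ and $a_0,\ldots,a_d>0$ satisfy
$\int F_k\,d\mu\le a_k$ for $0\le k<d$ and $F_d\le a_d$ $\mu$-a.e. Then for every
$\ell>0$,
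\[
\mu\Big(|f|\ge e\sum_{k=0}^da_k\ell^k\Big)\le\exp\{-(\ell/\beta)^p\}.
\]
\end{proposition}

\begin{proof}
For $k<d$, the function $F_k$ is a norm of the $\mathcal C^1$-map $f^{(k)}$. It
is therefore locally Lipschitz, and as in \cite[Lem.\ 4.1]{BGS19} the triangle
inequality gives $|F_k(x+h)-F_k(x)|\le F_{k+1}(x)|h|_p+o(|h|_p)$, that is,
$|\nabla F_k|_q\le F_{k+1}$. Hence
\[
W:=\sum_{k=0}^{d-1}\ell^kF_k+\ell^da_d\qquad\text{satisfies}\qquad
\ell\,|\nabla W|_q\le\sum_{k=1}^d\ell^kF_k\le W\quad\mu\text{-a.e.}
\]
As $W$ is integrable and bounded away from zero, \eqref{herbst} applies to
$g:=\ell\log W$. By Jensen's inequality,
$\int g\,d\mu\le\ell\log\sum_ka_k\ell^k$. Since $W\ge|f|$, we have
$g\ge\int g\,d\mu+\ell$ on the event in question.
\end{proof}

Multilevel bounds have been deduced from Lipschitz concentration before, for
quadratic forms in \cite{Ada15} and for maps with a random Lipschitz constant in
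\cite{Lou24}. These arguments restrict the function to a set where its gradient
is controlled. That $L^1$-norms of the intermediate derivatives suffice was noted
in \cite{Sam25}. We are not aware of an earlier use of $\log W$ for this purpose.

\begin{proof}[Proof of Theorem \ref{thm:HO}]
If $d=1$, then \eqref{herbst} for $\pm f/a_1$ gives
$\mu(|f|\ge t)\le2\exp\{-(t/(a_1\beta))^p\}$. This implies (2), and for $a_1=1$
it integrates to $\int\exp\{|f|^p/(3\beta^p)\}\,d\mu\le2$, which implies (1). So
let $d\ge2$. By \eqref{poincare}, Proposition \ref{prop:key} applies with
$a_0:=\kappa\sigma a_1$.

For (1), let $u\ge1$ and $\ell:=\kappa\beta u^{1/p}\ge\kappa\sigma$. Then
\[
e\sum_{k=0}^da_k\ell^k\le e\ell^d\Big(\frac1\kappa+\frac\kappa{\kappa-1}\Big)
\le e^2\ell^d\le(e\ell)^d.
\]
Thus $Y:=|f|^{p/d}/L^p$ satisfies $\mu(Y\ge u)\le e^{-\kappa^pu}\le e^{-5u}$, and
\[
\int e^{Y/2}\,d\mu\le e^{1/2}+\frac12\int_1^\infty e^{-9u/2}\,du<2.
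\]

For (2), put $r:=\min_{1\le k\le d}(t/a_k)^{1/k}$, so that $a_k\le tr^{-k}$ for
$k\ge1$. The claim is trivial if $r\le2L$. Otherwise $ea_0\le t/2$, and
$\ell:=r/7$ gives $e\sum_{k=0}^da_k\ell^k\le t/2+et/6\le t$. Since $7\beta\le2L$,
we conclude that $\mu(|f|\ge t)\le\exp\{-(r/(2L))^p\}$.
\end{proof}

\appendix
\section{Auxiliary calculations}

\subsection{Herbst's argument}\label{app:herbst}
The bound \eqref{herbst} is classical, cf.\ \cite[Th.\ 1.3]{BZ05}. We recall the
proof to show that an almost everywhere bound on the gradient is enough. Let $g$
be bounded and $K(\lambda):=\lambda^{-1}\log\int e^{\lambda g}\,d\mu$ for
$\lambda>0$. Applying \eqref{LSq} to $e^{\lambda g/q}$ gives
\[
K'(\lambda)=\frac{\mathrm{Ent}_\mu(e^{\lambda g})}
{\lambda^2\int e^{\lambda g}\,d\mu}\le(\sigma/q)^q\lambda^{q-2}.
\]
As $K(0+)=\int g\,d\mu$, it follows that
\[
\int e^{\lambda(g-\int g\,d\mu)}\,d\mu\le\exp\{(p-1)(\sigma\lambda/q)^q\}.
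\]
Truncation, which does not increase $|\nabla g|_q$, and Fatou's lemma extend this
to integrable $g$. Markov's inequality with $\sigma\lambda/q=(t/\beta)^{p-1}$
gives \eqref{herbst}.

\subsection{Comparison of constants}\label{app:const}
Put $\Delta:=p^{1/(p-1)}-(p-1)^{1/(p-1)}$. In parts (1) and (2) of
\cite[Th.\ 3.2]{GS24}, the coefficients in the exponents are
\[
\frac{(\Delta\log2)^{p-1}}{2^{2p-1}p^2(p-1)^{p-1}e\,\sigma^p}
=\frac{(e\Delta)^{p-1}}{pq}\cdot\frac1{2L^p}
\]
and
\[
\frac{(\log2)^p}{4^{p-1}p(p-1)^{p-1}d^pe^p\sigma^p}=\frac{\log2}{q\,(dL)^p}.
\]
The mean value theorem gives $\Delta\le1/(p-1)$, whence
$(e\Delta)^{p-1}\le e<4\le pq$. So neither coefficient exceeds its counterpart in
Theorem \ref{thm:HO}.

\end{document}
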